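# When does cross-validation give the shortest confidence intervals in LASSO for random measurements?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization strength of LASSO is usually chosen by cross-validation, even when the goal is a confidence interval based on the de-biased estimator. Takahashi and Kabashima conjectured that, for rotationally invariant measurements, leave-one-out cross-validation selects the shortest intervals. We determine for which spectra this is true and how much is lost otherwise. We work in the proportional limit with fewer measurements than parameters, Gaussian noise, Haar-distributed singular vectors, and singular values bounded away from zero and infinity. The two criteria agree for all signals and noise levels exactly for the spectra of truncated orthogonal, Gaussian and matrix Student ensembles. For any other spectrum and a Bernoulli–Gauss signal, they disagree outside a discrete set of noise levels. They also disagree in the setting of the experiment that suggested the conjecture. Nevertheless, at a fixed measurement ratio, the variance selected by cross-validation is within a factor $O(\log 2\kappa)$ of the optimum for every signal and noise level, where $\kappa$ is the peak-to-average eigenvalue ratio. A dense $\pm1$ signal attains this order.

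## 1 Introduction

Sparse regression is used both to predict new measurements and to make statements about individual parameters. The two tasks need not call for the same amount of regularization, yet cross-validation is commonly used for both.

Consider the measurements $\boldsymbol y=A\boldsymbol x_0+\boldsymbol\xi$, with $A\in\mathbb R^{M\times N}$ and $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I_M)$, and the LASSO estimator
$$
\widehat{\boldsymbol x}=\arg\min_{\boldsymbol x}\Big[\tfrac12\|\boldsymbol y-A\boldsymbol x\|_2^2+\lambda\|\boldsymbol x\|_1\Big].
$$
For rotationally invariant $A$, Takahashi and Kabashima [1] constructed a de-biased estimator whose errors are asymptotically Gaussian. Their variance $\tau^2$, written $\widehat\chi/\widehat Q^2$ in [1], depends on $\lambda$, and the width of the confidence intervals is proportional to $\tau$.

For Gaussian and row-orthogonal matrices, they found that $\tau^2$ is an increasing affine function of the leave-one-out error $\mathcal C$. For a geometric spectrum there is no such relation, but the two minimizers still coincided numerically. They therefore conjectured that the minimizers coincide for every spectrum.

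In this study, we ask which spectra have this property and how long the cross-validated intervals can be for the others. Under the assumptions of section 2.1, we obtain the following answers for the limiting curves.

- The minimizers coincide for all signals and noise levels exactly for a one-parameter family of spectra, up to scale (Theorem 2).
- In the geometric setting of [1], cross-validation selects a strictly smaller $\lambda$ than the one that gives the shortest intervals (Proposition 3).
- For a fixed ratio $M/N$, the worst-case ratio of the cross-validated width to the best width has order $\sqrt{\log\kappa}$ as the peak-to-average ratio $\kappa$ grows (Theorem 4).

Our approach rests on an identity between the slopes of the two curves. At a minimizer of $\tau^2$, it writes the slope of $\mathcal C$ as the product of a spectral factor and a signal-dependent factor. An inequality for soft thresholding shows that the second factor never vanishes.

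Section 2 gives the setting and discusses earlier work. Section 3 describes the limiting curves and their slopes. Section 4 compares the two criteria, and section 5 is a summary. Convergence to the limiting curves is proved in Appendix A.

## 2 Problem Setting

### 2.1 Model specification

We let $N\to\infty$ with $M/N\to\gamma\in(0,1)$ and $\sigma>0$ fixed, and we put $g=1-\gamma$. The empirical distribution of $\boldsymbol x_0$ converges in the Wasserstein distance $W_2$ to the law of a variable $X$ with $0<\mathbb EX^2<\infty$. A *Bernoulli–Gauss* signal has $X\sim(1-\varrho)\delta_0+\varrho\,\mathcal N(0,1)$ with $0<\varrho<1$.

The matrix is $A=O_1\Sigma O_2^\top$, where $O_1,O_2$ are Haar orthogonal matrices, independent of each other and of $\boldsymbol\xi$. We take $\Sigma$ and $\boldsymbol x_0$ to be deterministic; independent random choices are handled by conditioning. The eigenvalues of $AA^\top$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $\mu$.

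We write $\langle\cdot\rangle$ for the average over $s\sim\mu$, and set
$$
\bar s=\langle s\rangle,\qquad s_+=\max\operatorname{supp}\mu,\qquad \kappa=s_+/\bar s .
$$
Throughout, $Z\sim\mathcal N(0,1)$ is independent of $X$. Its density is $\Phi'$ and its upper tail is $\bar\Phi$.

### 2.2 Two criteria for hyperparameter selection

The de-biased estimator of [1] is
$$
\widehat{\boldsymbol x}^{\rm d}=\widehat{\boldsymbol x}+\frac{A^\top(\boldsymbol y-A\widehat{\boldsymbol x})}{\widehat Q},\qquad
\widehat Q=\frac{ta}{1-a},\qquad a=\gamma\Big\langle\frac{s}{s+t}\Big\rangle. \tag{1}
$$
Here $a$ is the fraction of active (non-zero) components of $\widehat{\boldsymbol x}$, and the last equation determines $t$. The first criterion is the error variance $\|\widehat{\boldsymbol x}^{\rm d}-\boldsymbol x_0\|_2^2/N$. The second is the exact leave-one-out error
$$
\mathcal C_N(\lambda)=\frac1M\sum_{i=1}^M\big(y_i-\boldsymbol a_i^\top\widehat{\boldsymbol x}^{\setminus i}\big)^2,
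$$
where $\boldsymbol a_i^\top$ is the $i$-th row of $A$ and $\widehat{\boldsymbol x}^{\setminus i}$ is computed without measurement $i$.

Several studies are closely related to this problem. For Gaussian designs, the LASSO path and its tuning are analyzed in [2–4], and the limit of the exact leave-one-out error is obtained in [5]. For ridge regression with independent rows, Han and Xu [6] proved that cross-validation gives the shortest de-biased intervals for most signals.

For rotationally invariant designs, the asymptotics of convex penalties are studied in [7, 8]. We use the theorem of Li and Sur [8] as an input. Luo, Li and Sur [9] computed the limit of generalized cross-validation for ridge regression and showed that it is a biased estimate of the out-of-sample risk. To our knowledge, the two criteria above have not been compared for LASSO beyond the examples in [1].

## 3 A Mean-Field Analysis

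### 3.1 The effective single-body problem

Let ${\rm ST}_\theta(h)={\rm sgn}(h)(|h|-\theta)_+$. Given $\tau>0$ and $a\in(0,1)$, put $H=X+\tau Z$ and define $\alpha$ by $\mathbb P(|H|>\alpha\tau)=a$. Set
$$
\omega(\tau,a)=\frac1{\tau^2}\,\mathbb E\Big[\frac{{\rm ST}_{\alpha\tau}(H)-aH}{1-a}-X\Big]^2,\qquad F=\mathbb E\min(H^2/\tau^2,\alpha^2). \tag{2}
$$
Gaussian integration by parts gives
$$
(1-a)^2\omega=\tau^{-2}\,\mathbb E[{\rm ST}_{\alpha\tau}(H)-X]^2-a^2=F-(1-a)^2. \tag{3}
$$

The density of $|H|/\tau$ is
$$
p(h)=2\Phi'(h)\,\mathbb E\big[e^{-X^2/2\tau^2}\cosh(hX/\tau)\big].
$$
It is real-analytic in $(h,\tau)$, so $\omega$ is real-analytic. The last factor is increasing and log-convex in $h>0$. Hence $b(h)=h+p'(h)/p(h)$ is positive and increasing. Define
$$
\nu=1-\frac{\alpha a}{p(\alpha)},\qquad D=F-(1-a),\qquad U=D+(1-a)\nu,
$$
$$
\Pi=\int_0^\alpha h\,b(h)p(h)\,dh=D+\alpha p(\alpha)\nu>0,\qquad J=\Pi+\alpha a\,b(\alpha). \tag{4}
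$$
The second expression for $\Pi$ follows by integration by parts.

These quantities give the derivatives of $\omega$:
$$
\frac{\partial\omega}{\partial a}=\frac{2U}{(1-a)^3},\qquad \frac{\partial\omega}{\partial\log\tau^2}=-\frac{J}{(1-a)^2}<0. \tag{5}
$$
The first follows from $\partial_aF=-2\alpha a/p(\alpha)$. For the second, note that $\partial p/\partial\log\tau^2=(bp)'/2$. Each quantile $h$ of $p$ therefore moves with velocity $-b(h)/2$, which gives $\partial F/\partial\log\tau^2=-J$.

As $\tau\to\infty$, $\omega$ decreases to its value $\omega_{\rm null}(a)$ for $X=0$. In that case $\Pi=0$, and $\nu>0$ by Mills' inequality, so $D<0$. Thus
$$
0<\omega_{\rm null}(a)<a/(1-a). \tag{6}
$$

**Lemma 1.** *Define $V$ by $J-D=a(1-\nu)(1-V)$.*

1. *If $D\le0$, then $\nu>0$ and $U>0$.*
2. *If $\nu\le0$, then $U\le2J$. If $V>1$, then $\nu<0$.*
3. *There are absolute constants $a_*,k_0\in(0,1/2)$ such that $a\le a_*$ implies $\nu\le1/2$ and $V\ge k_0/\log(2/a)\ge2a$.*

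*Proof.* Let $I=\int_0^\alpha h^2p(h)\,dh$ and $E=\alpha p(\alpha)-(1-a)$. Then $\Pi=I+E$, and
$$
U=\Pi-\nu E=I+(1-\nu)E .
$$

(1) If $D\le0$, then (4) gives $0<\nu<1$. The first expression for $U$ is positive when $E\le0$, and the second is positive when $E>0$.

(2) Let $\nu\le0$. If $E\le0$, then $U\le\Pi\le J$. If $E>0$, then $b(\alpha)>\alpha/2$. Otherwise, for all $h\le\alpha$,
$$
p(h)\ge p(\alpha)\exp\Big[(\alpha-h)\Big(\frac{\alpha+h}2-b(\alpha)\Big)\Big]\ge p(\alpha),
$$
which would give $E\le0$. Hence $U\le I+\alpha^2a\le\Pi+2\alpha a\,b(\alpha)\le2J$. The second claim follows from $J-D=\alpha p(\alpha)\nu+\alpha a\,b(\alpha)$.

(3) Since $2\bar\Phi(\alpha)\le a$, small $a$ forces $\alpha\ge1$. Since $p/\Phi'$ increases,
$$
1-\nu\ge\frac{\alpha\bar\Phi(\alpha)}{\Phi'(\alpha)}\ge\frac{\alpha^2}{1+\alpha^2}\ge\frac12 .
$$
Let $Y$ be $X/\tau$ multiplied by an independent random sign. The event $\mathcal E=\{Z>\alpha-Y\}$ has probability $a/2$, and
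$$
\mathbb E[Z\mid\mathcal E]=p(\alpha)/a,\qquad \mathbb E[Z^2\mid\mathcal E]=1-p'(\alpha)/a .
$$
The definition of $V$ gives $1-V=(p(\alpha)/a)^2+p'(\alpha)/a$. Therefore $V={\rm Var}(Z\mid\mathcal E)$.

The function ${\rm Var}(Z\mid Z>x)$ is positive and continuous. It tends to $1$ at $-\infty$ and is asymptotic to $x^{-2}$ at $+\infty$, so it is at least a constant times $1/(1+x_+^2)$. For $x=\sqrt{2\log(2/a)}$, we have $\mathbb P(\mathcal E,\ \alpha-Y>x)\le\bar\Phi(x)\le a/4$. Conditioning on $Y$ now gives $V\ge k_0/\log(2/a)$, which exceeds $2a$ for small $a$. ∎

### 3.2 The limiting curves

The spectrum enters through the two functions
$$
\varphi(t)=\Big\langle\frac1{s+t}\Big\rangle^{-1}-t,\qquad \psi(t)=\Big\langle\frac s{s+t}\Big\rangle^{-1}-1,\qquad \varphi\psi=t .
$$
Harmonic means of positive affine functions are concave. Thus $\varphi$ and $\psi$ are concave, positive and non-decreasing on $(0,\infty)$, and $\varphi(\infty)=\bar s$. Put
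$$
P=g+\psi-t\psi',\qquad B=\varphi-t\varphi',\qquad r=P/B .
$$
The functions $P,B,\psi'$ are positive and analytic on $[0,\infty]$, where $1/t$ is the coordinate at infinity.

For each $t>0$, consider the system
$$
a=\frac\gamma{1+\psi},\qquad v=\tau^2\omega(\tau,a),\qquad \gamma\tau^2=Pv+\sigma^2\psi', \tag{7}
$$
and define
$$
\mathcal C=Bv+\sigma^2(1+\varphi'),\qquad \lambda=\alpha\tau\,\frac{ta}{1-a}. \tag{8}
$$
For fixed $v$, the formula for $\mathcal C$ is the ridge formula of [9]. For LASSO, $v$ varies with $t$.

By (5) and (6), $P\omega+\sigma^2\psi'/\tau^2$ decreases strictly in $\tau$. It starts from $\infty$ and tends to a limit below $(g+\psi)a/(1-a)=\gamma$. Hence (7) has a unique solution, and this solution is analytic in $(t,\sigma)$. The same argument applies at $t=0$.

As $t\to\infty$, we have $a\to0$ and $\alpha\to\infty$. The standard bound
$$
\mathbb E[{\rm ST}_{\alpha\tau}(H)-X]^2\le\mathbb EX^2+\tau^2\,\mathbb E(|Z|-\alpha)_+^2,
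$$
combined with (3) and (7), keeps $\tau$ bounded. Also $\gamma\tau^2\ge\sigma^2/\bar s$. Thus $\alpha\tau\to\infty$ and $v\to\mathbb EX^2$. It follows that $\tau^2$ and $\mathcal C$ are continuous on $[0,\infty]$, and that $\lambda(0)=0$ and $\lambda(\infty)=\infty$.

**Theorem 1.** *The map $t\mapsto\lambda$ is an increasing homeomorphism of $(0,\infty)$. The following limits hold in probability, uniformly for $\lambda$ in compact subsets of $(0,\infty)$:*

- *the active fraction converges to $a$;*
- *the empirical law of $(\boldsymbol x_0,\widehat{\boldsymbol x}^{\rm d})$ converges in $W_2$ to that of $(X,X+\tau Z)$;*
- *$\mathcal C_N$ converges to $\mathcal C$.*

The proof is in Appendix A. From now on, a *minimizer* is a global minimizer of a limiting curve on $[0,\infty]$, parametrized by either $t$ or $\lambda$. If $\lambda$ is searched over a compact subinterval of $(0,\infty)$ that contains a minimizer of $\mathcal C$, the empirical choice approaches the set of minimizers by Theorem 1.

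### 3.3 Slopes of the two curves

Put $w=\sigma^2/v$ and $\delta=1-w/t<1$. Differentiating (7) and (8) in $t$ gives
$$
\gamma(\tau^2)'=Pv'+v\delta P',\qquad \mathcal C'=Bv'+v\delta B'. \tag{9}
$$
Eliminating $v'$ yields the basic identity
$$
\gamma(\tau^2)'-r\,\mathcal C'=r'\,Bv\,\delta. \tag{10}
$$

We also need each slope separately. Let a dot denote $t\,d/dt$, and put
$$
z=\frac{t\psi'}\psi,\qquad \zeta=\frac{t\psi'}{g+\psi},\qquad q=\frac{\dot B}{2B},\qquad \pi_t=\frac t{t+s_+}.
$$
Then $0<\zeta<z\le1$. From $\varphi\psi=t$ we obtain $B=z\varphi$ and $-t\psi''/(2\psi')=1-z-q$. Moreover,
$$
\pi_t(1-z)\le q\le1-z. \tag{11}
$$
The upper bound is the concavity of $\psi$. For the lower bound, write $m_s=1/(s+t)$. Then $\varphi'={\rm Var}_\mu(m_s)/\langle m_s\rangle^2$, and
$$
-\varphi''=\frac{2\min_x\langle m_s(m_s-x)^2\rangle}{\langle m_s\rangle^2}\ge\frac{2\varphi'}{s_++t}.
$$
Since $t\varphi'/\varphi=1-z$, this gives (11).

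Let $\Gamma=1/(1-\zeta\delta)$. Equation (7) reads $\gamma\tau^2=v(g+\psi)/\Gamma$, so that
$$
\omega=\frac{\Gamma a}{1-a},\qquad D=a(1-a)(\Gamma-1). \tag{12}
$$
In particular, $D$ and $\delta$ have the same sign. Define
$$
c=\Gamma-\frac J{a(1-a)}=1-\frac{(1-\nu)(1-V)}{1-a},\qquad W=\frac U{(1-a)\Gamma}=\nu(1-\zeta\delta)+a\zeta\delta .
$$
Since $\dot a=-a(1-a)\zeta$, equations (9) and (5) become
$$
\frac{2\dot\tau}\tau=\Gamma\Big[(1-\zeta)\frac{\dot v}v+2\delta\zeta(1-z-q)\Big],\qquad
\frac{\dot v}v=\frac c\Gamma\,\frac{2\dot\tau}\tau-2\zeta W,\qquad
\dot{\mathcal C}=B(\dot v+2v\delta q).
$$
We have $c(1-\zeta)<\Gamma(1-\zeta)<1$, so this linear system can be solved:
$$
\frac{\dot\tau}\tau=\frac{\Gamma\zeta}{1-c(1-\zeta)}\Big[\delta(1-z-q)-(1-\zeta)W\Big], \tag{13}
$$
$$
\dot{\mathcal C}=\frac{2Bv}{1-c(1-\zeta)}\Big[\delta\{c\zeta(1-z)+(1-c)q\}-\zeta W\Big]. \tag{14}
$$

**Lemma 2.** *If $\delta\le0$, then $\tau'<0$. Consequently, $t=0$ does not minimize $\tau^2$. At every critical point of $\tau^2$ in $(0,\infty)$, we have $\delta>0$ and ${\rm sgn}\,\mathcal C'=-{\rm sgn}\,r'$.*

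*Proof.* If $\delta\le0$, then $D\le0$, and $W>0$ by Lemma 1(1). Equations (11) and (13) then give $\tau'<0$. This applies for all small $t$. The last claim follows from (10). ∎

## 4 Comparison of the Two Criteria

### 4.1 Ensembles

We say that $\mu$ is of *type $\vartheta$*, where $\vartheta\le1$, if the coefficient $\widehat Q$ in (1) satisfies
$$
\widehat Q=\bar s\,\frac{\gamma-a}{1-\vartheta a}\qquad\text{for all }a\in(0,\gamma). \tag{15}
$$
In general, $\widehat Q=\varphi\,(\gamma-a)/(1-a)$, and $1/\varphi$ is the S-transform of $\mu$ at $-a/\gamma$. Thus (15) says that
$$
S_\mu(u)=\frac{1+\gamma\vartheta u}{\bar s\,(1+\gamma u)} .
$$
This determines $\mu$. The standard S-transforms of projections and Wishart matrices identify it, up to scale, with the limiting spectrum of one of the following ensembles (see [10, 11]).

| Type | Ensemble |
|---|---|
| $\vartheta=1$ | Row-orthogonal |
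| $0<\vartheta<1$ | The $M\times N$ corner of an $n\times n$ Haar orthogonal matrix, with $N/n\to\vartheta$ |
| $\vartheta=0$ | I.i.d. Gaussian |
| $\vartheta<0$ | Matrix Student: $(G_1G_1^\top)^{-1/2}G_2$, for independent Gaussian matrices of sizes $M\times n$ and $M\times N$, with $N/(n-M)\to-\vartheta$ |

We also consider the *geometric* ensemble used in [1]. There, $\log s$ is uniform on an interval of length $L$, and $\kappa=L/(1-e^{-L})$.

### 4.2 Results

#### 4.2.1 Spectra for which the criteria agree

**Theorem 2.**

*(a) If $\mu$ is of type $\vartheta$, then for every $X$, $\sigma$ and $\lambda$,*
$$
\bar s\,\tau^2=\frac{1-\gamma\vartheta}\gamma\,\mathcal C+\vartheta\sigma^2 .
$$
*In particular, the two curves have the same minimizers.*

*(b) Suppose that $\mu$ is not of any type $\vartheta$, and fix $X$. For all $\sigma$ outside a set with no accumulation point in $(0,\infty]$, the curves have no common finite minimizer. If $X$ is Bernoulli–Gauss, they have no common minimizer at all for these $\sigma$.*

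The cases $\vartheta=0$ and $\vartheta=1$ of (a) are the relations found in [1].

*Proof.* For any constant $r_0$,
$$
P-r_0B=-t^2\Big(\frac{g+\psi-r_0\varphi}t\Big)' .
$$
Since $\psi/t\to1/\bar s$ at infinity, $r\equiv r_0$ holds if and only if
$$
g+\psi=r_0\varphi+t/\bar s. \tag{16}
$$
Write $r_0=(1-\gamma\vartheta)/\bar s$. Using $t=\varphi\psi$ and $\psi=(\gamma-a)/a$, equation (16) becomes (15). Also $r(\infty)\ge g/\bar s$, which forces $\vartheta\le1$. Hence $r$ is constant exactly for the spectra of section 4.1.

(a) Equation (16) gives $P=r_0B$ and $\psi'=r_0\varphi'+1/\bar s$. Substituting these in (7) and (8), we obtain $\gamma\tau^2=r_0\,\mathcal C+(1/\bar s-r_0)\sigma^2$, which is the claim.

(b) Now $r$ is non-constant and analytic on $[0,\infty]$, so $r'$ has finitely many zeros in $(0,\infty)$. By Lemma 2, a common finite minimizer must be one of them.

Fix such a zero $\hat t$. The function $\sigma\mapsto\tau'(\hat t)$ is analytic on $(0,\infty)$. As $\sigma\to\infty$, we have $\tau(\hat t)\to\infty$, so eventually $\delta(\hat t)<0$ by (6) and (12). Lemma 2 then gives $\tau'(\hat t)<0$. The zeros of this function therefore have no accumulation point in $(0,\infty]$, which proves the first claim.

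For a Bernoulli–Gauss signal, let $t\to\infty$. Then $F\to1+\varrho/\tau^2(\infty)$. The wider Gaussian component dominates the tail of $p$, so $\alpha a/p(\alpha)\to1+1/\tau^2(\infty)$. Hence
$$
U=F-(1-a)\frac{\alpha a}{p(\alpha)}\longrightarrow-\frac{1-\varrho}{\tau^2(\infty)}<0 .
$$
Since $\delta\to1$, equation (13) shows that $\tau$ is eventually strictly increasing. Thus $t=\infty$ does not minimize $\tau^2$, for any $\mu$ or $\sigma$. ∎

#### 4.2.2 The geometric ensemble

Figure 9 of [1] uses $\gamma=0.8$, $\kappa=8$ and a Bernoulli–Gauss signal with $\varrho=0.1$. We have just shown that every minimizer of $\tau^2$ is finite for such a signal. The next result implies that the agreement seen in that figure is only approximate.

**Proposition 3.** *Consider the geometric ensemble with $\gamma=0.8$ and $\kappa\ge8$, and assume $\mathbb P(X\neq0)\le0.1$. For every $\sigma>0$, each minimizer of $\mathcal C$ is strictly smaller than each finite minimizer of $\tau^2$.*

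*Proof.* Let $t_*$ be a finite minimizer of $\tau^2$. At fixed $\alpha$ and $\tau$, $D$ is linear in the law of $X$. A non-zero component contributes at most $\alpha^2$. By (4), a zero component contributes $-2\alpha[\Phi'(\alpha)-\alpha\bar\Phi(\alpha)]$. The bracket decreases in $\alpha$ and exceeds $0.083$ at $\alpha=1$. So $\alpha\le1$ implies
$$
D\le\alpha(0.1-1.8\times0.083)<0 .
$$
Lemma 2 therefore gives $\alpha(t_*)>1$, and for all $t\ge t_*$,
$$
a(t)\le a(t_*)\le0.1+1.8\,\bar\Phi(1)<0.386 .
$$

Next we show that $r'<0$ on $[t_*,\infty)$. We have $\dot r/r=2[\zeta(1-z)-q]/(1-\zeta)$, so it suffices to prove $q>z(1-z)$.

Let $u_\pm$ be the values of $s/(s+t)$ at the ends of the spectrum. Put $d=u_+-u_-$, $L_1=La/\gamma$ and $L_2=L-L_1$. Then
$$
e^{L_1}=\frac{1-u_-}{1-u_+},\qquad e^{L_2}=\frac{u_+}{u_-},\qquad \psi=\frac{L_2}{L_1},\qquad \dot L_2=d,\qquad B=\frac{t\,d\,L}{L_2^2}.
$$
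With $\mathcal L(x)=\frac12\coth\frac x2-\frac1x$, differentiation gives
$$
z=d\Big(\frac1{L_1}+\frac1{L_2}\Big),\qquad q=d\,\mathcal L(L_2),\qquad 1-z-q=d\,\mathcal L(L_1).
$$
Consequently,
$$
\frac{q-z(1-z)}{d^2}=\mathcal L(L_1)\Big[\mathcal L(L_2)-\frac1{L_2}\Big]+\Big[\mathcal L(L_2)^2-\frac{\mathcal L(L_1)}{L_1}\Big].
$$
The function $\mathcal L$ increases, while $\mathcal L(x)/x=\sum_{j\ge1}2/(x^2+4\pi^2j^2)$ decreases from $1/12$. Here $L>7.99$ and $L_2>4.1$. The first bracket is positive because $\mathcal L(4.1)>0.272>1/4.1$. The second is positive in each of two cases.

- If $L_2\ge4.6$, then $\mathcal L(L_2)^2>0.292^2>1/12$.
- If $L_2<4.6$, then $L_1>3.39$, and $\mathcal L(L_1)/L_1<0.071<0.272^2$.

Thus $r'<0$ on $[t_*,\infty)$, and $\mathcal C'(t_*)>0$ by Lemma 2.

It remains to exclude minimizers of $\mathcal C$ beyond $t_*$. Put
$$
\tilde v=\frac{\gamma\tau^2(t_*)-\sigma^2\psi'}P\le v,\qquad \tilde{\mathcal C}=B\tilde v+\sigma^2(1+\varphi')\le\mathcal C ,
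$$
with equality at $t_*$. The algebra leading to (10) gives $r\,\tilde{\mathcal C}'=-r'B(\tilde v-\sigma^2/t)$. The quantity
$$
P(\tilde v-\sigma^2/t)=\gamma\tau^2(t_*)-\sigma^2(g+\psi)/t
$$
is positive at $t_*$ and increases with $t$. Hence $\mathcal C\ge\tilde{\mathcal C}>\mathcal C(t_*)$ on $(t_*,\infty]$. ∎

#### 4.2.3 The worst-case loss

**Theorem 4.**

*(a) There is a constant $K_\gamma$, depending only on $\gamma$, such that for every $\mu$, $X$, $\sigma$ and every minimizer $t_c$ of $\mathcal C$,*
$$
\tau^2(t_c)\le K_\gamma\,\log\big(2\min\{\kappa,1/a(t_c)\}\big)\,\min_t\tau^2(t).
$$

*(b) Fix $\gamma$ and $\sigma$. Let $X=\pm1$ and $\mu=(1-\varepsilon)\delta_1+\varepsilon\delta_{1/\varepsilon}$, so that $\kappa=1/(2\varepsilon-\varepsilon^2)$. There is $k>0$ such that, for all small $\varepsilon$, every minimizer $t_c$ of $\mathcal C$ satisfies*
$$
\tau^2(t_c)\ge k\log\kappa\,\min_t\tau^2(t).
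$$

Part (a) also shows that, for fixed $\gamma$, a large loss requires cross-validation to select an almost empty model.

*Proof of (a).* Let $T(v)=v[g+\psi(\sigma^2/v)]/\gamma$. Since $\gamma T(v)=gv+\sigma^2/\varphi(\sigma^2/v)$, the function $T$ increases strictly. The ratio $v/T(v)$ also increases. By the concavity of $\psi$ and $\varphi$,
$$
\tau^2\ge T(v),\qquad \mathcal C\ge\sigma^2+v\varphi(w)=\sigma^2\Big(1+\frac1{\psi(w)}\Big), \tag{17}
$$
with equality when $\delta=0$.

The function $\delta$ is negative near $t=0$ and tends to $1$ at infinity. Let $t_0$ be its largest zero, and use the subscript $0$ for values there. From (17) and $\mathcal C(t_c)\le\mathcal C(t_0)$, we get
$$
v(t_c)\le v_0,\qquad\text{and hence}\qquad T(v(t_c))\le\tau_0^2. \tag{18}
$$
We compare both $\min\tau^2$ and $\tau^2(t_c)$ with $\tau_0^2$.

*Step 1: $\min\tau^2\ge(1-\gamma)^{4/\gamma}\tau_0^2$.* A minimizer of $\tau^2$ in $[0,t_0]$ would have $\delta>0$ by Lemma 2. It would then have $v>\sigma^2/t_0=v_0$, so $\tau^2>\tau_0^2$ by (17), which is impossible. By continuity, it suffices to consider a finite $t>t_0$ with $\tau\le\tau_0$. There $a<a_0$ and $v\le v_0$, and
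$$
\omega\le \frac v{T(v)}\le\omega_0=\frac{a_0}{1-a_0}.
$$

We claim that $U<2J/a_0$ at every pair $(\tau,a)$ with $a\le a_0$ and $\omega(\tau,a)=\omega_0$. If $\nu\le0$, this follows from Lemma 1(2). Suppose $\nu>0$. Equation (3) gives $D=(1-a)(a_0-a)/(1-a_0)\ge0$. Thus $\alpha^2\ge F\ge1-a$, and $\alpha p(\alpha)>\alpha^2a\ge a(1-a)$. By (4),
$$
J>D+a(1-a)\nu\ge\max\{D,\ a_0(1-a)\nu\}.
$$
Therefore $U=D+(1-a)\nu<2J/a_0$, as claimed.

Define $\bar\tau^2(a)=\tau_0^2[(1-a_0)/(1-a)]^{4/a_0}$. By (5), the derivative of $\omega(\bar\tau(a),a)$ is $2(U-2J/a_0)/(1-a)^3$. For $a\le a_0$, it is negative whenever this function equals $\omega_0$, as it does at $a_0$. Hence $\omega(\bar\tau(a),a)>\omega_0$ for all $a<a_0$. Since $\omega$ decreases in $\tau$,
$$
\tau^2>\bar\tau^2(a)\ge(1-a_0)^{4/a_0}\tau_0^2\ge(1-\gamma)^{4/\gamma}\tau_0^2 .
$$

*Step 2: a large active fraction.* Put $a_1=\min\{a_*,\gamma/2\}$. If $a(t_c)\ge a_1$, then (18) and $v_0\le\tau_0^2/g$ give
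$$
\tau^2(t_c)\le\frac{\tau_0^2}{g\,\min_{[a_1,\gamma]}\omega_{\rm null}} .
$$
This covers the case $t_c=0$.

*Step 3: a small active fraction.* Suppose $a(t_c)<a_1$. If $t_c$ is finite, then $\delta(t_c)>0$. Indeed, $\delta\le0$ would give $W>0$ and $0<c\le1$ by Lemma 1, so that $\dot{\mathcal C}<0$ by (14). If $t_c=\infty$, there are points $t_n\to\infty$ at which $\dot{\mathcal C}\le0$ and $\delta>0$.

Consider, then, any finite $t$ with $a\le a_1$, $\delta>0$ and $\dot{\mathcal C}\le0$. By (14),
$$
\delta\{c\zeta(1-z)+(1-c)q\}\le\zeta W. \tag{19}
$$
Define $\Lambda\ge1$ by $1/\Lambda=\max\{\pi_t,\ k_0/\log(2/a)\}$. We show that
$$
\psi\delta(1-z)\le4\Lambda\,[\psi(1-\delta)+2]. \tag{20}
$$

Suppose first that $c>1$. Then $V>1$, and Lemma 1(2) gives $W\le2a(1-c/\Gamma)$. By (11), the left side of (19) is at least
$$
\delta(1-z)[1-c(1-\zeta)]\ge\delta(1-z)(1-c/\Gamma).
$$
Hence $\delta(1-z)\le2a\le2/\psi$, which implies (20).

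Suppose next that $c\le1$, so that $V\le1$. Equations (11) and (19) give $\delta(1-z)[c+\pi_t(1-c)]\le W$. Subtracting $\nu\delta(1-z)$ from both sides, we obtain
$$
\delta(1-z)\,\frac{1-\nu}{1-a}\big[1-a-(1-\pi_t)(1-V)\big]\le\nu\big[1-\delta+\delta(z-\zeta)\big]+a\zeta\delta .
$$
By Lemma 1(3), $1-\nu\ge1/2$, and the bracket on the left is at least $\max\{\pi_t,V\}-a\ge1/(2\Lambda)$. The right side is at most $1-\delta+2/\psi$, because $\nu<1$, $z-\zeta\le1/\psi$ and $a\le1/\psi$. This proves (20).

Concavity gives $(1-\delta)\psi(t)\le\psi(w)$. Therefore
$$
\frac{\gamma\tau^2}v=g+\psi(1-\delta)+\psi\delta(1-z)\le\frac{9\Lambda}g\,[g+\psi(w)],
$$
that is, $\tau^2\le9\Lambda T(v)/g$.

We always have $\Lambda\le\log(2/a)/k_0$. If $t\ge s_+$, then $\Lambda\le2$. If $t<s_+$, then $a\ge\gamma/(2\kappa)$, so $\Lambda\le\log(4\kappa/\gamma)/k_0$. Apply these bounds at $t_c$, or along $t_n$ and pass to the limit. Together with (18) and Step 1, they prove (a). ∎

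*Proof of (b).* Put $\ell=\log(1/\varepsilon)$ and $a^\circ=\sqrt{\varepsilon/\ell}$. Here
$$
\varphi(t)=\frac{1+(2-\varepsilon)\varepsilon t}{1-\varepsilon+\varepsilon^2+\varepsilon t}\ge1,\qquad \psi'\le1,\qquad a=\frac{\gamma\varphi}{\varphi+t}.
$$
Uniformly for $t\le2/a^\circ$,
$$
\varphi\sim1,\qquad \varphi'\sim\varepsilon,\qquad B=1+O(\varepsilon\ell),\qquad P=g+(1+o(1))\,\varepsilon t^2 .
$$
At $t=1$, the system (7) converges to the one for $\mu=\delta_1$. Hence $\min\tau^2=O(1)$.

With $\beta=\alpha-1/\tau$, we have $\bar\Phi(\beta)\le a\le2\bar\Phi(\beta)$. Thus $a=O(a^\circ)$ implies $\beta\ge0.9\sqrt\ell$ for small $\varepsilon$.

*An upper bound on $\min\mathcal C$.* Take $t=1/a^\circ$. Then $a\sim\gamma a^\circ$ and $\gamma\tau^2\le2\ell v+\sigma^2$. We have $\mathbb E[X\,{\rm ST}_{\alpha\tau}(H)]\ge0$, and $\mathbb E(Z-x)_+^2\le2\bar\Phi(x)/x^2$ for $x>0$. Equation (3) therefore gives
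$$
(1-a)^2v\le1+2a\tau^2/\beta^2 .
$$
It follows that $v\le1+O(a^\circ)$. So, for some $K_1=K_1(\gamma,\sigma)$,
$$
\min\mathcal C\le\sigma^2+1+K_1a^\circ. \tag{21}
$$

*A lower bound on $\mathcal C$ where $\tau$ is small.* Let $m(x)=\mathbb P(|x/\tau+Z|\le\alpha)$, which decreases for $x\ge0$. Then $m(1)=1-a$ and $\mathbb E[X\,{\rm ST}_{\alpha\tau}(H)]=\int_0^1(1-m(x))\,dx$. Expanding the square in (2) gives
$$
v-1\ge\frac2{m(1)}\int_0^1[m(x)-m(1)]\,dx\ge\frac{m(1/2)}{m(1)}-1\ge0. \tag{22}
$$

Fix $k_1\in(0,1]$, and suppose $\tau^2(t)\le k_1^2\ell$. Then $P(t)\le k_1^2\ell$ by (7) and (22). Since $P$ is non-decreasing, $t\le2k_1/a^\circ$. Hence $a\ge a_2:=\gamma a^\circ/(3k_1)$ for small $\varepsilon$.

The ratio $m(1/2)/m(1)$ decreases in $\alpha$, because $\cosh(h/2\tau)/\cosh(h/\tau)$ decreases in $h$. To bound it from below, we may therefore raise $\alpha$ at fixed $\tau$ until $1-m(1)=a_2$. Then $\alpha/\tau\ge\beta/\tau\ge0.9$, and
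$$
m(1/2)-m(1)=\int_{1/(2\tau)}^{1/\tau}\Phi'(\alpha-x)\,(1-e^{-2\alpha x})\,dx\ge(1-e^{-0.9})(1-e^{-0.45})\,\bar\Phi(\beta)\ge\frac{a_2}{10}.
$$
Here we used $\bar\Phi(\beta+x)\le e^{-\beta x}\bar\Phi(\beta)$. By (17) and (22),
$$
\mathcal C(t)\ge\sigma^2+v\ge\sigma^2+1+\frac{\gamma a^\circ}{30k_1}.
$$
If $k_1<\gamma/(30K_1)$, this exceeds the bound (21). Every minimizer of $\mathcal C$ thus has $\tau^2>k_1^2\ell\ge k_1^2\log\kappa$. ∎

## 5 Summary

We compared leave-one-out cross-validation with the minimization of the confidence interval width for the de-biased LASSO in the proportional limit. Under the assumptions of section 2.1, the two criteria agree for all signals and noise levels exactly when $\widehat Q$ has the linear fractional form (15). The conjecture of [1] is therefore false in general, including for the geometric ensemble that suggested it. A weaker statement holds for all the spectra considered: at a fixed measurement ratio, cross-validation loses at most a factor of order $\sqrt{\log2\kappa}$ in width, and this order is attained.

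We did not optimize the constant $K_\gamma$. Our example attaining the bound has a dense signal, and it remains open whether the loss is bounded independently of the spectrum for sufficiently sparse signals.

## Appendix A. Derivation of the Limiting Curves

We prove Theorem 1. Fix $t$, let $a,\tau,v,\lambda$ be given by (7) and (8), and put $Q=ta/(1-a)$. Statements about random quantities hold with probability tending to one. The letter $K$ denotes constants that do not depend on $N$ or on the small parameters $\varepsilon,\rho$ below.

### A.1 The elastic net

We use the following case of the theorem of Li and Sur [8, Theorem 5.1]. Their parameters $(\gamma_*,\eta_*,\tau_*,\tau_{**})$ are $(Q,Q+t,\tau_1^2,v_1)$ in our notation.

> Let $\boldsymbol x'$ minimize $\frac12\|\boldsymbol y-A\boldsymbol x\|_2^2+\lambda_1\|\boldsymbol x\|_1+\frac\varepsilon2\|\boldsymbol x\|_2^2$, where $\varepsilon>0$. Put $f=\frac Q{Q+\varepsilon}{\rm ST}_{\lambda_1/Q}$ and $H_1=X+\tau_1Z$. Suppose that $\tau_1,v_1>0$ satisfy
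> $$\mathbb Ef'(H_1)=a,\qquad(1-a)^2v_1=\mathbb E[f(H_1)-X]^2-a^2\tau_1^2,\qquad\gamma\tau_1^2=Pv_1+\sigma^2\psi'.$$
> Let $\boldsymbol h'=\boldsymbol x'+A^\top(\boldsymbol y-A\boldsymbol x')/Q$. Then the empirical law of $(\boldsymbol x_0,\boldsymbol h')$ converges in $W_2$ to that of $(X,H_1)$.

For small $\varepsilon$, the first equation determines $\lambda_1$ from $\tau_1$. The remaining equation for $\tau_1$ is a continuous perturbation of (7), whose two sides cross strictly at $\tau$. Hence there are solutions with $(\tau_1,\lambda_1)\to(\tau,\lambda)$ as $\varepsilon\to0$.

### A.2 Stability of LASSO

We remove the ridge term by a sparse singular value argument in the spirit of [2]. For every $\gamma'<\gamma$,
$$
\|\boldsymbol d\|_2\le K\|A\boldsymbol d\|_2\quad\text{for all }\boldsymbol d\text{ with at most }\gamma'N\text{ non-zero entries}. \tag{A.1}
$$
To see this, realize the row space of $A$ as that of a standard Gaussian matrix $G$. We have $\|G\|\le3\sqrt N$, so $\|G\boldsymbol d\|_2\le K\sqrt N\|A\boldsymbol d\|_2$. For a fixed unit vector, $\mathbb P(\|G\boldsymbol d\|_2\le4x\sqrt N)\le(Kx)^M$. The sparse unit vectors have an $x$-net of size at most $2^N(3/x)^{\gamma'N}$. A union bound with $x$ small proves (A.1).

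Let $\boldsymbol x$ be a LASSO solution with response $\boldsymbol y+\boldsymbol\Delta$ and penalty $\lambda_2$, where
$$
\|\boldsymbol\Delta\|_2\le\rho\sqrt N,\qquad|\lambda_2-\lambda|\le\rho. \tag{A.2}
$$
Let $\boldsymbol u,\boldsymbol u'$ be the subgradients of $\|\cdot\|_1$ in the optimality conditions for $\boldsymbol x,\boldsymbol x'$. With $\boldsymbol d=\boldsymbol x-\boldsymbol x'$, subtracting these conditions gives
$$
A^\top A\boldsymbol d+\lambda(\boldsymbol u-\boldsymbol u')=A^\top\boldsymbol\Delta+\varepsilon\boldsymbol x'+(\lambda-\lambda_2)\boldsymbol u+(\lambda_1-\lambda)\boldsymbol u'.
$$
For $\varepsilon$ small enough in terms of $\rho$, the right side has norm at most $K\rho\sqrt N$.

The vector $\boldsymbol u'$ is $Q\boldsymbol h'/\lambda_1$ clipped to $[-1,1]$. By section A.1, there are fixed $k_2,k_3>0$, with $a+2k_3<\gamma$, such that $S=\{i:|u_i'|>1-k_2\}$ has at most $(a+k_3)N$ elements. Taking the inner product with $\boldsymbol d$ gives
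$$
\|A\boldsymbol d\|_2^2+\lambda k_2\|\boldsymbol d_{S^c}\|_1\le K\rho\sqrt N\,\|\boldsymbol d\|_2 .
$$
Apply (A.1) to the part of $\boldsymbol d$ consisting of its entries in $S$ and its $k_3N$ largest other entries. The remainder has norm at most $K\|\boldsymbol d_{S^c}\|_1/\sqrt N$. Thus
$$
\|\boldsymbol d\|_2\le K\big(\|A\boldsymbol d\|_2+\|\boldsymbol d_{S^c}\|_1/\sqrt N\big).
$$
For small $\rho$, the last two displays imply $\|\boldsymbol d\|_2\le K\rho\sqrt N$.

Hence $\boldsymbol h=\boldsymbol x+A^\top(\boldsymbol y+\boldsymbol\Delta-A\boldsymbol x)/Q$ is within $K\rho\sqrt N$ of $\boldsymbol h'$. Moreover, $\boldsymbol x={\rm ST}_{\lambda_2/Q}(\boldsymbol h)$, and $H$ has no atoms. We have shown the following.

**(S)** *For every $\eta>0$ there is $\rho>0$ such that, simultaneously for all perturbations (A.2), the active fraction is within $\eta$ of $a$, and the empirical law of $(\boldsymbol x_0,\boldsymbol h)$ is within $\eta$ of that of $(X,H)$ in $W_2$.*

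In particular, $\lambda$ determines $a$, and hence $t$. The continuous map $t\mapsto\lambda$ is therefore injective. Its limits at $0$ and $\infty$ make it an increasing homeomorphism. Since $\widehat Q$ is continuous in the active fraction, (S) and compactness give the first two limits in Theorem 1.

### A.3 The residual

The residual $\boldsymbol R(\boldsymbol y)=\boldsymbol y-A\widehat{\boldsymbol x}$ is the projection of $\boldsymbol y$ onto $\{\boldsymbol R:\|A^\top\boldsymbol R\|_\infty\le\lambda\}$. It is monotone and $1$-Lipschitz in $\boldsymbol y$. By scaling, it is locally $K\sqrt N$-Lipschitz in $\lambda$. The columns of $A$ are almost surely in general position, so ${\rm div}\,\boldsymbol R=M-\|\widehat{\boldsymbol x}\|_0$ almost everywhere [12].

The second-order Stein formula [13] gives
$$
\mathbb E\big(\boldsymbol\xi^\top\boldsymbol R-\sigma^2{\rm div}\,\boldsymbol R\big)^2\le\sigma^2\,\mathbb E\|\boldsymbol R\|_2^2+\sigma^4M=O(N).
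$$
Also $\|\boldsymbol R\|_2^2=\boldsymbol\xi^\top\boldsymbol R+Q(\boldsymbol h-\widehat{\boldsymbol x})^\top(\boldsymbol x_0-\widehat{\boldsymbol x})$. By (S), Gaussian integration by parts and (12),
$$
\frac{\|\boldsymbol R\|_2^2}M\longrightarrow\frac{\sigma^2(\gamma-a)+Q\tau^2D}\gamma
=\Big(1-\frac a\gamma\Big)^2\Big[\sigma^2\Big(1+\frac1\psi\Big)+Bv\delta\Big]=\Big(1-\frac a\gamma\Big)^2\mathcal C. \tag{A.3}
$$

### A.4 The exact leave-one-out error

It remains to justify the approximation $\mathcal C_N\approx(1-a/\gamma)^{-2}\|\boldsymbol R\|_2^2/M$ of [14] when the rows are dependent. Bellec [15] used left rotational invariance to show that the leverages are nearly equal. We apply that idea to finite increments of the residual.

Let $e_i=y_i-\boldsymbol a_i^\top\widehat{\boldsymbol x}^{\setminus i}$. If $y_i$ is replaced by $y_i-e_i$, then $\widehat{\boldsymbol x}^{\setminus i}$ solves the full problem, and its $i$-th residual is zero.

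Condition on $(\tilde A,\tilde{\boldsymbol y})=(O_1^\top A,O_1^\top\boldsymbol y)$, which is independent of $O_1$. Let $\tilde{\boldsymbol R}$ be the residual map for $\tilde A$. The $i$-th row $\boldsymbol o_i^\top$ of $O_1$ is uniform on the sphere, and
$$
G_i(e_i)=R_i,\qquad\text{where}\quad G_i(e)=\boldsymbol o_i^\top\big[\tilde{\boldsymbol R}(\tilde{\boldsymbol y})-\tilde{\boldsymbol R}(\tilde{\boldsymbol y}-e\boldsymbol o_i)\big].
$$
The function $G_i$ is non-decreasing and $1$-Lipschitz in $e$, and it is $2|e|$-Lipschitz in $\boldsymbol o_i$.

By the divergence theorem, the conditional mean of $G_i(e)$ is $e/M$ times the average of ${\rm div}\,\tilde{\boldsymbol R}$ over the ball of radius $|e|$ around $\tilde{\boldsymbol y}$. Given $\eta>0$, (S) provides $\rho$ such that this mean is within $\eta|e|$ of $(1-a/\gamma)e$. This holds for all $|e|\le\rho\sqrt N$ and all penalties within $\rho$ of $\lambda$.

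By concentration on the sphere, $G_i(e)$ deviates from its mean by more than $\eta|e|$ with probability at most $2\exp(-\eta^2M/K)$. Take a union bound over $i$ and over grids of mesh $N^{-2}$ in $e$ and in the penalty. Throughout the above range, this gives
$$
|G_i(e)-(1-a/\gamma)e|\le2\eta|e|+K/N .
$$
The same concentration argument gives $\max_i|R_i|=O(\sqrt{\log N})$. For small $\eta$, the monotonicity of $G_i$ then forces $|e_i|<\rho\sqrt N$ for every $i$. Consequently,
$$
|R_i-(1-a/\gamma)e_i|\le2\eta|e_i|+K/N\qquad\text{for all }i.
$$
Take Euclidean norms over $i$, use (A.3), and let $\eta$ and $\rho$ tend to zero. By the continuity of $\mathcal C$ and compactness, $\mathcal C_N\to\mathcal C$ uniformly on compact sets of penalties. ∎
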